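# The Null Space Property Characterizes Euclidean Jordan Algebras among Hyperbolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong, Sun, Tao and Xiu proved that, on a Euclidean Jordan algebra, nuclear norm minimization recovers all elements of rank at most $s$ exactly when the null space property (NSP) of order $s$ holds. Rank, nuclear norm and NSP make sense for every complete hyperbolic polynomial, and NSP is still sufficient there. We ask when it is necessary. For a complete hyperbolic polynomial of degree $r$, we show that NSP is necessary at all orders $s<r$ if and only if the polynomial is the determinant of a Euclidean Jordan algebra. For a space of $r\times r$ Hermitian matrices that contains the identity and is spanned by rank-one matrices, necessity at any one order $s<r/2$ already forces the space to be a direct sum of full real symmetric and Hermitian blocks. The first result also holds for stable recovery. The second does not when $s\ge3$.

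**Keywords:** Euclidean Jordan algebra, hyperbolic polynomial, nuclear norm minimization, null space property, $s$-goodness, structured matrices

## 1 Introduction

Sparse vectors and low-rank matrices can be recovered from few linear measurements by minimizing the $\ell_1$-norm and the nuclear norm, respectively. In both cases, uniform recovery is equivalent to the *null space property* (NSP); see Cohen, Dahmen and DeVore [5], Recht, Xu and Hassibi [16], and Oymak and Hassibi [14]. Recht, Fazel and Parrilo [15] proposed Euclidean Jordan algebras as a common framework and asked what other models behave in this way. Kong, Sun, Tao and Xiu [12] developed the Jordan-algebraic theory. They proved in particular that NSP is equivalent to *$s$-goodness*, the exact recovery of all elements of rank at most $s$.

The statement of that theorem uses only eigenvalues, and never the Jordan product. Every hyperbolic polynomial on a real vector space $\mathcal V$ supplies eigenvalues [2]. It therefore gives a meaning to the problem
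$$\min\ \operatorname{rank}(x)\quad\text{s.t.}\quad \mathcal Ax=b \tag{1}$$
and to its convex surrogate
$$\min\ \|x\|_*\quad\text{s.t.}\quad \mathcal Ax=b, \tag{2}$$
where $x\in\mathcal V$ and $\mathcal A:\mathcal V\to\mathbb R^m$ is linear. This setting includes Toeplitz matrices, band matrices, and every other linear space of Hermitian matrices containing the identity. NSP remains sufficient for recovery. Our question is: *for which hyperbolic polynomials is it also necessary?*

Null space conditions for general models have been studied by Juditsky, Kılınç Karzan and Nemirovski [11] and by Chen [4]. Saunderson and Chandrasekaran [17] relate recovery to the facial geometry of convex cones, including hyperbolicity cones. Jordan structure, in turn, is known to follow from homogeneity and self-duality [6], and from spectrality and strong symmetry [1]. Wei [19] recently recognized products of Jordan determinants by a condition at one point of the hyperbolicity cone. To our knowledge, no converse of the recovery theorem of [12] has been given. An abundance of rank-one elements cannot be the answer, since rank-one generated hyperbolicity cones form a much larger class than symmetric cones [9].

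We prove two converses. First, for a complete hyperbolic polynomial of degree $r$, NSP is necessary at all orders $s<r$ if and only if the polynomial is a Jordan determinant (Theorem 3.5). We assume no product, no symmetry and no supply of low-rank elements. If rank-one elements span the space and $r\ge3$, order one alone decides the matter (Theorem 3.4). Both statements also hold for stable recovery.

Second, consider a space of $r\times r$ Hermitian matrices that contains the identity and is spanned by rank-one matrices. We show that NSP is necessary either at every order $s<r/2$ or at none, according as the space is or is not a Jordan subalgebra (Theorem 4.3). The proof builds a projective geometry from the ranges of positive semidefinite matrices in the space. This result is specific to exact recovery: its stable version is false for $3\le s<r/2$ (Proposition 4.5).

Section 2 collects the facts we need about hyperbolic polynomials. Section 3 introduces the recovery conditions and proves the first converse. Section 4 treats a single order, and Section 5 records what remains open.

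## 2 Preliminaries

### 2.1 Hyperbolic systems

Let $p$ be a homogeneous polynomial of degree $r\ge1$ on a finite-dimensional real vector space $\mathcal V$, with $p(e)=1$. It is *hyperbolic* in the direction $e$ if, for every $x$,
$$p(te-x)=\prod_{i=1}^r(t-\lambda_i(x))$$
with real *eigenvalues* $\lambda_1(x)\ge\dots\ge\lambda_r(x)$. It is *complete* if $\lambda(x)=0$ only for $x=0$. When both conditions hold, we call $(\mathcal V,p,e)$ a *hyperbolic system*.

Symmetric polynomials in the eigenvalues are polynomials in $x$. In particular, $\|x\|^2:=\sum_i\lambda_i(x)^2$ is a positive definite quadratic form. We use the associated inner product throughout; it satisfies $\langle e,x\rangle=\sum_i\lambda_i(x)$. We write $x\succeq0$ if $\lambda_r(x)\ge0$.

A *Euclidean Jordan algebra* is a Euclidean space with a commutative bilinear product and an identity, such that
$$x\circ(x^2\circ y)=x^2\circ(x\circ y),\qquad \langle x\circ y,z\rangle=\langle x,y\circ z\rangle .$$
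By the spectral theorem [6, Theorem III.1.2], each element is a real linear combination of a Jordan frame, and the determinant is the product of the coefficients. We call a hyperbolic system *Jordan* if $\mathcal V$ carries such a product with identity $e$ and determinant $p$.

The *direct sum* of two systems has polynomial $p_1(z)p_2(y)$ and direction $e_1+e_2$. The eigenvalues of $z+y$ are those of $z$ in the first system together with those of $y$ in the second.

We use the Helton–Vinnikov theorem in the following form. It does not require completeness.

**Theorem 2.1** ([8, 13]) *Let $p$ be hyperbolic of degree $r$ in the direction $e$, with $p(e)=1$. For all $x,y\in\mathcal V$ there are real symmetric $r\times r$ matrices $X,Y$ such that*
$$\lambda(ax+by+te)=\lambda(aX+bY+tI)\qquad(a,b,t\in\mathbb R).$$

We call $(X,Y)$ a *model* of $(x,y)$; it satisfies $\langle x,y\rangle=\operatorname{tr}(XY)$. As Gurvits observed [7], models transfer eigenvalue inequalities for two matrices to hyperbolic polynomials. Thus $\lambda_1+\dots+\lambda_k$ is convex, and
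$$\|\lambda(x)-\lambda(y)\|_2\le\|x-y\|. \tag{3}$$

### 2.2 Rank and nuclear norm

The *rank* of $x$ is its number of nonzero eigenvalues, and its *nuclear norm* is $\|x\|_*=\sum_i|\lambda_i(x)|$. This is a norm by Theorem 2.1. Let $\|x\|_{s,*}$ be the sum of the $s$ largest numbers $|\lambda_i(x)|$, and put
$$\nu_s(x):=\|x\|_*-2\|x\|_{s,*}.$$
Mirsky's singular value inequality $\|W-H\|_*\ge\sum_i|\sigma_i(W)-\sigma_i(H)|$, applied in a model, gives
$$\|w-h\|_*-\|w\|_*\ge\nu_s(h)\qquad\text{if }\operatorname{rank}(w)\le s. \tag{4}$$

An *atom* is an element $c$ with $\lambda(c)=(1,0,\dots,0)$. The atoms form a compact set, possibly empty, and the rank-one elements are their nonzero multiples. In a model an atom becomes a rank-one projection. Hence
$$\langle c,y\rangle\le\lambda_1(y)\qquad\text{for all atoms }c\text{ and all }y\in\mathcal V. \tag{5}$$

**Lemma 2.2** *Let $W,H$ be Hermitian matrices, and let $P$ be the spectral projection of $W$ for its positive eigenvalues. Then*
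$$\|W-H\|_*-\|W\|_*\ge\operatorname{tr}H-2\operatorname{tr}(PH).$$

**Proof.** The matrix $T=2P-I$ has operator norm one, and $\operatorname{tr}(TW)=\|W\|_*$. Now use $\|W-H\|_*\ge\operatorname{tr}(T(W-H))$. $\square$

## 3 Recovery Conditions

Throughout this section, $(\mathcal V,p,e)$ is a hyperbolic system of degree $r$.

### 3.1 Null space property and s-goodness

**Definition 3.1** *Let $\mathcal A:\mathcal V\to\mathbb R^m$ be linear and $1\le s<r$. Below, $h$ ranges over the nonzero elements of $\operatorname{Null}(\mathcal A)$, and $w$ over the elements of rank at most $s$.*

*(i) $\mathcal A$ satisfies NSP of order $s$ if $\nu_s(h)>0$ for all $h$.*

*(ii) $\mathcal A$ is stably $s$-good if there is $\kappa>0$ such that $\|w-h\|_*\ge\|w\|_*+\kappa\|h\|_*$ for all $w,h$.*

*(iii) $\mathcal A$ is $s$-good if $\|w-h\|_*>\|w\|_*$ for all $w,h$.*

Condition (iii) says that each $w$ is the unique solution of (2) with $b=\mathcal Aw$. Condition (ii) adds that the error of a feasible point is at most $\kappa^{-1}$ times its optimality gap, as in [12, Theorem 4.3]. By (4) and compactness, (i) implies (ii), which implies (iii).

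We say that *NSP is necessary at order $s$* if (iii) implies (i) for every $\mathcal A$. We say that it is *necessary for stable recovery at order $s$* if (ii) implies (i) for every $\mathcal A$. The second hypothesis is weaker, and even it can fail.

**Example 3.2** Let $\mathcal V$ be the real symmetric tridiagonal $3\times3$ matrices, and let $\operatorname{Null}(\mathcal A)$ be spanned by
$$h=\begin{pmatrix}5&2&0\\2&5&2\\0&2&5\end{pmatrix}.$$
Here $\nu_1(h)=5-4\sqrt2<0$. An atom is a matrix $uu^T$ with $\|u\|=1$ and $u_1u_3=0$, so $u^Thu\le7$. Lemma 2.2 gives $\|w-h\|_*-\|w\|_*\ge1$ for all $w\in\mathcal V$ of rank at most one. By scaling, $\mathcal A$ is stably $1$-good.

The next lemma shows how necessity produces low-rank elements.

**Lemma 3.3** *Let $0\ne x\succeq0$ and $\nu_s(x)\le0$. Assume that $2s<r$ or $\nu_s(x)=0$.*

*(a) Suppose NSP is necessary for stable recovery at order $s$. For each $\varepsilon>0$ there is $w\succeq0$ of rank $s$ such that, in a model $(X,W)$ of $(x,w)$, the range projection $P$ of $W$ satisfies*
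$$\operatorname{tr}(PX)>\|x\|_{s,*}-\varepsilon.$$
*In particular, $w$ can be chosen with $\langle w,x\rangle>0$.*

*(b) Suppose $\mathcal V$ is a space of Hermitian matrices, $p=\det$, $e=I$, and NSP is necessary at order $s$. Then some $w\succeq0$ in $\mathcal V$ of rank $s$ has a range projection $P$ with $\operatorname{tr}(Px)=\|x\|_{s,*}$.*

**Proof.** For $t\ge0$ we have $\nu_s(x+te)=\nu_s(x)+t(r-2s)$. Choose $t\ge0$ so that $h=x+te$ satisfies $\nu_s(h)=0$. The last $r-s$ eigenvalues of $h$ then have a positive sum, so $\lambda_s(h)>0$.

A transformation with null space $\mathbb Rh$ violates NSP. In case (a) it is therefore not stably $s$-good. After scaling, we obtain $w$ of rank at most $s$ with $\|w-h\|_*<\|w\|_*+\varepsilon$. We may assume $\varepsilon<\lambda_s(h)$. Lemma 2.2, with $H=X+tI$, gives
$$\operatorname{tr}(PH)>\|h\|_{s,*}-\varepsilon/2$$
for the positive spectral projection $P$ of $W$. By Ky Fan's maximum principle, $P$ has rank at least $s$. Hence $w\succeq0$ and $\operatorname{rank}(w)=s$. Subtracting $ts$ gives the required inequality.

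For small $\varepsilon$ we have $\operatorname{tr}(PX)>0$. Since $X\succeq0$ and $W$ dominates a positive multiple of $P$, also $\langle w,x\rangle>0$.

In case (b) we can choose $w$ with $\|w-h\|_*\le\|w\|_*$. The same argument, applied to the matrices themselves, gives equality in Ky Fan's principle. $\square$

### 3.2 Necessity at order one

**Theorem 3.4** *Let $r\ge3$, and suppose NSP is necessary for stable recovery at order one. Let $Z$ be the span of the atoms. Then $(\mathcal V,p,e)$ is the direct sum of a Jordan system on $Z$ and a system without atoms on $Z^\perp$; either summand may be absent. In particular, if rank-one elements span $\mathcal V$, the system is Jordan.*

**Proof.** *Step 1: near an atom, the gradient of $\lambda_1$ is an atom.* Let $x$ be close to an atom. Then $\lambda_1(x)$ is simple, and $x'=x-\lambda_r(x)e$ satisfies $x'\succeq0$ and $\nu_1(x')<0$. Apply Lemma 3.3(a) to $x'$ and normalize $w$ to be an atom. Letting $\varepsilon\to0$ and using compactness, we obtain an atom $c$ with $\langle c,x\rangle=\lambda_1(x)$. By (5), $c=\nabla\lambda_1(x)$.

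*Step 2: passage to the other eigenvalues.* Factor $p$ into irreducible real polynomials, each equal to one at $e$. These factors are homogeneous and hyperbolic. Call a factor $q$ *active* if some atom $c_0$ has a nonzero eigenvalue with respect to $q$.

The eigenvalue $1$ of $c_0$ is simple. Hence $q$ occurs only once in $p$, and $\lambda_1(x)$ is a root of $q(\tau e-x)$ for all $x$ near $c_0$. Any simple root $\mu(x)$ of this polynomial has gradient
$$\nabla\mu(x)=\frac{\nabla q(y)}{\langle\nabla q(y),e\rangle},\qquad y=\mu(x)e-x.$$
This gradient is an atom exactly when
$$p(te-\nabla q(y))=t^{r-1}\bigl(t-\langle\nabla q(y),e\rangle\bigr)\quad\text{for all }t. \tag{6}$$

Let $R(y)$ be any coefficient, with respect to $t$, of the difference of the two sides. By Step 1, $R(\tau e-x)$ and $q(\tau e-x)$ have a common root $\tau$ for every $x$ in an open set. The polynomial $q(\tau e-x)$ is irreducible in $\mathbb R[\tau,x]$ and monic in $\tau$. If it did not divide $R(\tau e-x)$, Gauss's lemma would give a nonzero polynomial in $x$ alone in the ideal they generate. That polynomial would vanish on an open set, which is impossible. Thus $q$ divides $R$, and (6) holds at every zero of $q$.

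Let $p_1$ be the product of the active factors, and put $p_2=p/p_1$. Since $p_1$ is square-free, the set $\mathcal V'$ on which all its eigenvalues are simple is open and dense. On $\mathcal V'$, the gradients of all these eigenvalues are atoms.

*Step 3: splitting.* The value $p_1(x)$ is the product of these eigenvalues. Hence $\nabla p_1\in Z$ on $\mathcal V'$, and so everywhere. Therefore $p_1(z+y)=p_1(z)$ for $z\in Z$ and $y\in Z^\perp$.

The sum of the squared $p_2$-eigenvalues is a positive semidefinite quadratic form. It vanishes on atoms, and hence on $Z$. In a model for $p_2$, an element $z\in Z$ is thus represented by the zero matrix, so $p_2(z+y)=p_2(y)$. This proves the direct sum decomposition. From now on we may assume $\mathcal V=Z$ and $p=p_1$.

*Step 4: spectral decomposition.* Fix $x\in\mathcal V'$ and put $c_i=\nabla\lambda_i(x)$. Inequality (3) gives $\sum_i\langle c_i,y\rangle^2\le\|y\|^2$ for all $y$. The $c_i$ are unit vectors, so taking $y=c_j$ shows that they are orthonormal. Differentiating $\frac12\sum_i\lambda_i^2$ and $\sum_i\lambda_i$ gives
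$$x=\sum_i\lambda_i(x)c_i,\qquad e=\sum_ic_i. \tag{7}$$
By convexity and homogeneity,
$$\sum_{i\le k}\lambda_i(y)\ge\Bigl\langle\sum_{i\le k}c_i,\,y\Bigr\rangle\qquad(y\in\mathcal V), \tag{8}$$
with equality for $k=r$.

Take $y=\sum_ia_ic_i$ with $a_1>\dots>a_r$. Summation by parts in (8) gives $\langle\lambda(y),a\rangle\ge\|a\|_2^2$. Also $\|\lambda(y)\|_2=\|y\|=\|a\|_2$. Hence $\lambda(y)=a$. Equality therefore holds in (8) at this $y$ for every $k$, and it follows that $\nabla\lambda_i(y)=c_i$.

*Step 5: the product.* Let $T$ be the symmetric trilinear form with $T(y,y,y)=\sum_i\lambda_i(y)^3$. Define a commutative product by $\langle u\circ v,w\rangle=T(u,v,w)$. Its multiplication operators $L_u$ are self-adjoint.

For $y$ as in Step 4, differentiation gives $y\circ y=\sum_ia_i^2c_i$. Since $a$ ranges over an open set, $c_i\circ c_j=\delta_{ij}c_i$. By (7), the identities
$$e\circ x=x,\qquad x^2\circ x^2=x\circ(x\circ x^2)$$
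hold on $\mathcal V'$, and hence on $\mathcal V$.

The passage from here to the Jordan identity is classical [10]. Differentiating the second identity gives
$$4L_{x^2}L_x-L_xL_{x^2}=L_{x\circ x^2}+2L_x^3.$$
The right side is self-adjoint. Subtracting the adjoint equation yields $L_{x^2}L_x=L_xL_{x^2}$, so $\mathcal V$ is a Euclidean Jordan algebra.

By (7), every element of the dense set $\mathcal V'$ has minimal polynomial $\prod_i(t-\lambda_i(x))$. The algebra therefore has rank $r$ and determinant $p$. $\square$

### 3.3 Necessity at all orders

The higher orders eliminate the summand without atoms.

**Theorem 3.5** *For a hyperbolic system $(\mathcal V,p,e)$ of degree $r$, the following statements are equivalent.*

*(i) The system is Jordan.*

*(ii) NSP is necessary at every order $1\le s<r$.*

*(iii) NSP is necessary for stable recovery at every order $1\le s<r$.*

**Proof.** The implication (i)$\Rightarrow$(ii) is due to [12, Theorem 3.4]. Indeed, keeping the $s$ terms of largest modulus in a spectral decomposition of $h$ gives a $w$ with equality in (4). The implication (ii)$\Rightarrow$(iii) is immediate.

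Assume (iii). If $r=1$, completeness gives $\mathcal V=\mathbb R$. Let $r\ge2$. If $\mathcal V=\mathbb Re$, the zero transformation is stably $(r-1)$-good, while $\nu_{r-1}(e)=2-r\le0$. Hence $\dim\mathcal V\ge2$. If $r=2$, the eigenvalues of $te+y$ with $y\perp e$ are $t\pm\|y\|/\sqrt2$, and the system is a Lorentz algebra.

Now let $r\ge3$. Apply Theorem 3.4, and suppose $Z^\perp\ne0$. The component of $e$ in $Z^\perp$ is nonzero and $\succeq0$. We may therefore choose a nonzero $x\succeq0$ in $Z^\perp$ of least rank $k$. Since $Z^\perp$ contains no atom, $k\ge2$.

Put $s=\lceil k/2\rceil$, so that $s<k$ and $\nu_s(x)\le0$. Suppose $2s<r$. Lemma 3.3(a) gives $w\succeq0$ of rank $s$ with $\langle w,x\rangle>0$. Its component in $Z^\perp$ is nonzero, is $\succeq0$, and has rank less than $k$. This contradicts minimality. Thus $2s\ge r$, which leaves two cases.

*Case 1: $k=r$.* Then $Z=0$. For any $y\notin\mathbb Re$, the element $y-\lambda_r(y)e$ contradicts minimality.

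*Case 2: $k=r-1$ and $r$ is even.* Since $\nu_{r/2}(e)=0$, Lemma 3.3(a) gives $w\succeq0$ of rank $r/2<k$. By minimality, $w\in Z$. The two summands then have degrees at least $r/2\ge2$ and $r-1$. This is impossible, since the degrees add up to $r$.

Hence $Z^\perp=0$, and the system is Jordan. $\square$

## 4 Exact and Stable Recovery at a Single Order

At order one, the element supplied by Lemma 3.3 is a multiple of a projection. At higher orders the lemma controls only its range, and we need a different argument.

### 4.1 Exact recovery

In Lemmas 4.1 and 4.2, $\mathcal V$ is a real linear space of $r\times r$ Hermitian matrices that contains $I$ and is spanned by rank-one matrices. We fix $1\le s<r/2$ and assume that NSP is necessary at order $s$.

Call a subspace of $\mathbb C^r$ a *support* if it is the range of a positive semidefinite matrix in $\mathcal V$. Call a nonzero vector $u$ *atomic* if $uu^*\in\mathcal V$. Atomic vectors span $\mathbb C^r$, because $I\in\mathcal V$. Sums of supports are supports, so every span of atomic vectors is a support. We write $[x,y,\dots]$ for a complex linear span.

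If $\lambda_s(h)>\lambda_{s+1}(h)$, let $U(h)$ be the spectral subspace for the $s$ largest eigenvalues of $h$. Consider the open subset
$$\Omega=\{h\in\mathcal V:\ \lambda_s(h)>\lambda_{s+1}(h),\ \ \nu_s(h-\lambda_r(h)I)<0\}$$
of $\mathcal V$. It contains every $w\succeq0$ in $\mathcal V$ of rank $s$. When there is an eigenvalue gap, the maximizer in Ky Fan's principle is unique. Lemma 3.3(b) therefore shows that
$$U(h)\text{ is a support for every }h\in\Omega. \tag{9}$$

**Lemma 4.1** *(a) If $G$ is a support and $\dim G\le r-s$, then $G^\perp$ is a support.*

*(b) If an $s$-dimensional subspace $X$ lies in two distinct supports of dimension $s+1$, then $X$ is a support.*

**Proof.** (a) Suppose first that $\dim G=r-s$. Let $g\succeq0$ in $\mathcal V$ have range $G$. Choose atomic vectors $u_1,\dots,u_s$ spanning a complement of $G$, and set
$$h_t=(1-t)\sum_{i=1}^su_iu_i^*-tg.$$
By Sylvester's law of inertia, $h_t$ has $s$ positive and $r-s$ negative eigenvalues for $0<t<1$. The gap $\lambda_s(h_t)>\lambda_{s+1}(h_t)$ also holds at both endpoints. Hence the projection $P_t$ onto $U(h_t)$ is real analytic near $[0,1]$. Moreover, $h_0\in\Omega$ and $U(h_1)=G^\perp$.

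Let $\tau\le1$ be maximal such that $U(h_t)$ is a support for $0\le t<\tau$. By (9), $\tau>0$. The spaces
$$\mathcal V_t=\{y\in\mathcal V:(I-P_t)y=0\}$$
are the kernels of an analytic family of linear maps. Take the Smith normal form of this family over the convergent power series in $t-\tau$. It gives subspaces $\mathcal W_t\subseteq\mathcal V_t$ of constant dimension, depending continuously on $t$ near $\tau$, with $\mathcal W_t=\mathcal V_t$ for $t\ne\tau$.

For $t<\tau$, the space $\mathcal V_t$ contains a positive semidefinite matrix of trace one. By compactness, $\mathcal W_\tau$ contains such a matrix $w_\tau$. Let $w_t$ be its orthogonal projection onto $\mathcal W_t$.

For $L>0$, adding $Lw_\tau$ to $h_\tau$ preserves the gap, the subspace $U(h_\tau)$ and the smallest eigenvalue. It raises the sum of the $s$ largest eigenvalues by $L$. Fix $L$ so large that $h_\tau+Lw_\tau\in\Omega$.

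For $t$ near $\tau$, the matrix $h_t+Lw_t$ lies in $\Omega$ and commutes with $P_t$. By continuity, its eigenvalues on $U(h_t)$ exceed those on $U(h_t)^\perp$. Thus $U(h_t)=U(h_t+Lw_t)$ is a support for all $t$ near $\tau$. It follows that $\tau=1$ and that $G^\perp$ is a support.

If $\dim G<r-s$, choose atomic vectors forming a basis modulo $G$. Adding all but $s$ of them to $G$ gives supports $G'$ of dimension $r-s$. Their intersection is $G$, so $G^\perp=\sum(G')^\perp$ is a support.

(b) Let $L_1,L_2$ be the two supports. Since $s+1\le r-s$, part (a) shows that $X^\perp=L_1^\perp+L_2^\perp$ is a support. Apply (a) once more. $\square$

Lemma 4.1 produces no new supports of dimension less than $s$. We therefore need a substitute for one-dimensional supports. Call a vector $z$ *admissible* if $K+[z]$ is a support whenever $K$ is spanned by $s-1$ independent atomic vectors and $z\notin K$. Atomic vectors are admissible, and admissibility is preserved by scalar multiplication.

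**Lemma 4.2** *(a) A subspace of dimension at least $s$ spanned by admissible vectors is a support.*

*(b) Let $E_1\ne E_2$ be two-dimensional subspaces, each spanned by admissible vectors. Then every $z\in E_1\cap E_2$ is admissible.*

*(c) If $u,v$ are atomic and $\|u\|=1$, then $v-uu^*v$ is admissible.*

**Proof.** (a) By taking sums, it suffices to treat a subspace $X$ with a basis of $s$ admissible vectors. We use induction on the number of non-atomic basis vectors. If there is at most one, the definition applies.

Otherwise write $X=K+[z,z']$, where $z,z'$ are non-atomic basis vectors and $K$ is spanned by the others. For an atomic $a\notin X$, both $K+[a,z]$ and $K+[a,z']$ are supports by induction. So is their sum $X+[a]$. Since $r\ge s+2$, two choices of $a$ give distinct such supports. Lemma 4.1(b) applies.

(b) Let $K$ be as in the definition of admissibility, with $z\notin K$. Put $X=K+[z]$ and $E=E_1+E_2$, so that $\dim E=3$. By (a), the spaces $K+E_1$ and $K+E_2$ are supports. They contain $X$ and have dimension at most $s+1$. If one equals $X$, we are done. Otherwise, if they are distinct, Lemma 4.1(b) applies. This covers the case $K\cap E=0$.

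In the remaining case both equal $L=K+E$, of dimension $s+1$, and $\dim(K\cap E)=1$. Remove one atomic basis vector $a_1$ from $K$ so that the remaining span $K'$ satisfies $K'\cap E=0$. Choose an atomic $a\notin L$. Then $(K'+[a])\cap E=0$, so $K'+[a,z]$ is a support by the case already proved. Adding $[a_1]$ shows that $X+[a]$ is a support. Apply Lemma 4.1(b) to $X+[a]$ and $L$.

(c) Put $\pi=I-uu^*$. We prove by induction on $j$ that every $s$-dimensional space
$$X=[a_1,\dots,a_j,\pi v_1,\dots,\pi v_{s-j}],$$
with all $a_i,v_i$ atomic, is a support. The case $j=s-1$ is the assertion.

The space $L=X+[u]$ is spanned by atomic vectors. We may therefore assume $u\notin X$, so that $L$ is a support of dimension $s+1$. If $j=0$, then $X^\perp=L^\perp+[u]$, and two applications of Lemma 4.1(a) show that $X$ is a support.

If $j\ge1$, choose an atomic $v'\notin L$; then $\pi v'\notin L$. Replacing $a_j$ by $\pi v'$ gives a support by induction. Adding $[a_j]$ back shows that $X+[\pi v']$ is a support. It differs from $L$, and Lemma 4.1(b) applies. $\square$

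We can now prove the second converse. Call $\mathcal V$ a *block algebra* if, in some orthonormal basis, it is a block-diagonal direct sum in which each summand consists of all real symmetric matrices or all Hermitian matrices of its size.

**Theorem 4.3** *Let $\mathcal V$ be a real linear space of $r\times r$ Hermitian matrices that contains $I$ and is spanned by rank-one matrices. Fix any $s$ with $1\le s<r/2$. Then NSP is necessary at order $s$ if and only if $\mathcal V$ is a block algebra.*

**Proof.** A block algebra is a Jordan system, so Theorem 3.5 gives one direction. Assume that NSP is necessary at order $s$.

Join two atomic vectors when they are not orthogonal. The connected components of this graph span mutually orthogonal subspaces $B$, whose sum is $\mathbb C^r$. Accordingly $\mathcal V=\bigoplus_B\mathcal V_B$, where $\mathcal V_B$ acts on $B$ and contains the identity of $B$.

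We claim that each $\mathcal V_B$ lies in a full real symmetric or Hermitian algebra $\mathcal J_B$ on $B$, all of whose rank-one projections have admissible ranges.

Let $n=\dim B$. For $n=1$ the claim is clear. For $n=2$, the identity and two distinct non-orthogonal rank-one projections span the real symmetric matrices in a suitable orthonormal basis. Thus $\mathcal V_B$ is that algebra or the full Hermitian algebra, and we take $\mathcal J_B=\mathcal V_B$. Assume $n\ge3$.

*Step 1: a real form of $B$ consists of admissible vectors.* By connectedness, $B$ has an atomic basis $u_1,\dots,u_n$ in which each $u_i$, $i>1$, is non-orthogonal to an earlier vector $u_{j(i)}$. By Lemma 4.2(c), we can rescale these vectors successively so that each $u_i-u_{j(i)}$ is admissible. For distinct $i,j,k$,
$$u_i-u_k\in[u_i,u_k]\cap[u_i-u_j,\,u_j-u_k].$$
Lemma 4.2(b) now shows inductively that every $u_i-u_1$ is admissible.

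Put $a=-u_1$ and
$$\Lambda=\{x\in[u_2,\dots,u_n]:\ x\text{ and }x+a\text{ are admissible}\}.$$
This set contains $0,u_2,\dots,u_n$. We use von Staudt's construction of addition (see [18]). For $x,y\in\Lambda$ independent over $\mathbb C$, apply Lemma 4.2(b) successively to
$$\begin{aligned}
x-y&\in[x,y]\cap[x+a,\,y+a],\\
x-y+a&\in[x+a,\,y]\cap[x-y,\,a],\\
x+y+a&\in[x,\,y+a]\cap[y,\,x+a],\\
x+y&\in[x,y]\cap[a,\,x+y+a].
\end{aligned}$$
In each line the two planes are distinct. Hence $x\pm y\in\Lambda$.

If $x,x'\in\Lambda$ are nonzero and dependent, choose $y\in\Lambda$ independent of $x$. The formulas $-x=(y-x)-y$ and $x+x'=((x+y)+x')-y$ involve only independent pairs, unless $x+x'=0$. Thus $\Lambda$ is an additive group.

Admissibility is defined by a first-order formula over $\mathbb R$. By the Tarski–Seidenberg theorem [3], $\Lambda$ is semialgebraic. For $x\in\Lambda$, the set $\{t\in\mathbb R:tx\in\Lambda\}$ is then an infinite semialgebraic subgroup of $\mathbb R$. It contains an interval, and so equals $\mathbb R$. Therefore $\Lambda$ is a real vector space, and every vector of
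$$W=\operatorname{span}_{\mathbb R}\{u_1,\dots,u_n\}$$
is admissible.

*Step 2: the algebra $\mathcal J_B$.* Suppose first that every atomic vector in $B$ is a complex multiple of a vector in $W$. With $Q=(u_1,\dots,u_n)$, every element of $\mathcal V_B$ has the form $QTQ^*$ with $T$ real symmetric. Applying this to the identity of $B$ shows that $Q^*Q=T^{-1}$ is real. Hence $W$ has an orthonormal basis. Let $\mathcal J_B$ be the real symmetric matrices in that basis.

Otherwise, some admissible vector has the form $b+\mathrm ix$ with $b,x\in W$ independent. For $y\in W$ outside their real span,
$$b+\mathrm iy\in[b,y]\cap[b+\mathrm ix,\,y-x],\qquad
y+\mathrm ix\in[x,y]\cap[b+\mathrm ix,\,y-b].$$
By Lemma 4.2(b), admissibility survives the replacement of either member of $(b,x)$ by a vector outside their span. These replacements are reversible. Since $n\ge3$, any two independent pairs can each be moved in two replacements to a common generic pair. If $b,x$ are dependent, then $b+\mathrm ix$ is a multiple of a vector in $W$. Hence every vector of $B$ is admissible, and we let $\mathcal J_B$ be the full Hermitian algebra. This proves the claim.

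*Step 3: $\mathcal V$ equals $\mathcal J=\bigoplus_B\mathcal J_B$.* Otherwise, choose $0\ne M\in\mathcal J$ orthogonal to $\mathcal V$. By the claim, $M$ has an orthonormal basis of admissible eigenvectors. Since $\operatorname{tr}M=0$, it has eigenvalues of both signs. Since $r>2s$, we may replace $M$ by $-M$ if necessary and assume that its $s$ largest eigenvalues are nonnegative.

By Lemma 4.2(a), the corresponding eigenvectors span the range of some $w\succeq0$ in $\mathcal V$. On that range, $w$ is positive definite and $M$ is positive semidefinite and nonzero. Thus $\operatorname{tr}(Mw)>0$, a contradiction. $\square$

**Corollary 4.4** *Let $\mathcal V$ be the space of Hermitian Toeplitz matrices, or of real symmetric tridiagonal matrices, of size $r\ge3$. For every $1\le s<r/2$, some $s$-good transformation on $\mathcal V$ violates NSP of order $s$.*

**Proof.** Both spaces contain $I$. The first is spanned by the matrices $vv^*$ with $v=(1,\zeta,\dots,\zeta^{r-1})^T$ and $|\zeta|=1$. The second is spanned by rank-one matrices supported on two adjacent coordinates. The adjacency matrix of the path on $r$ vertices belongs to both spaces, and its square belongs to neither. So neither is a block algebra. $\square$

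### 4.2 Stable recovery

Theorems 3.4 and 3.5 require only necessity for stable recovery. Theorem 4.3 cannot be strengthened in that way.

**Proposition 4.5** *Let $\mathcal V$ be the space of real symmetric $r\times r$ matrices with $x_{12}=0$, and let $3\le s<r/2$. Then NSP is necessary for stable recovery at order $s$, but not for exact recovery. In particular, some transformation on $\mathcal V$ is $s$-good but not stably $s$-good.*

**Proof.** For any real symmetric $H$, not necessarily in $\mathcal V$, put
$$f(H)=\inf\{\|w-H\|_*-\|w\|_*:\ w\in\mathcal V,\ \operatorname{rank}(w)\le s\}.$$
This function is Lipschitz, and $f\ge\nu_s$ by Mirsky's inequality.

For a dense set of $H$, the eigenvalues are simple and nonzero, and any two eigenvectors for distinct eigenvalues have independent projections onto the first two coordinates. Fix such an $H$, and let $H^s$ be the sum of its $s$ spectral terms of largest modulus. Two of these terms have the same sign. Replacing $H$ by $-H$ if necessary, we may assume that they are positive.

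In the span of their eigenvectors, choose $z$ with $z_1z_2=-(H^s)_{12}$. Then $w=H^s+zz^T$ belongs to $\mathcal V$ and has rank at most $s$. Moreover,
$$\|w\|_*=\|H\|_{s,*}+\|z\|^2,\qquad \|w-H\|_*=\|z\|^2+\|H\|_*-\|H\|_{s,*}.$$
Thus $f=\nu_s$ on a dense set, and hence everywhere. A stably $s$-good transformation has $f(h)>0$ for every nonzero null vector $h$, so it satisfies NSP.

On the other hand, $\mathcal V$ contains $I$, is spanned by rank-one matrices, and is not closed under squaring. Theorem 4.3 gives an $s$-good transformation that violates NSP. $\square$

## 5 Concluding remarks

Among hyperbolic systems, the equivalence of NSP and $s$-goodness at all orders holds precisely in the setting of [12]. On any other system, NSP rejects, at some order, a transformation for which recovery is both exact and stable.

The spanning hypothesis in Theorem 4.3 cannot be omitted. Let $D$ have eigenvalues $-1,0,1$, each with multiplicity $2s+1$. Every transformation on $\operatorname{span}\{I,D\}$ satisfies NSP of order $s$, although this space is not closed under squaring.

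Two cases are not settled here. We have not extended Theorem 4.3, for $s\ge2$, to abstract hyperbolic systems spanned by atoms. We also do not know whether its stable version holds at order two; it holds at order one by Theorem 3.4 and fails at orders $3\le s<r/2$ by Proposition 4.5.
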